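# Monte Carlo estimation of PageRank: a short proof of the normalization error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

PageRank can be estimated by starting $m$ short random walks from each of the $n$ Web pages and dividing the number of visits to a page by the total number of visits. Avrachenkov, Litvak, Nemirovsky and Osipova showed that the randomness of this total adds a relative error of order only $1/\sqrt{nm}$. We give a short proof of their theorem, valid for every graph and every damping factor $c\in(0,1)$. It uses two facts: a walk survives each step with probability at most $c$, and it always visits its starting page. The proof also corrects the asymptotic constant. Our constant is smaller than the stated one when $c+c^4>1$, in particular for $c=0.85$, and an example shows that the stated one can fail when $c+c^4<1$. A separate argument shows that the same asymptotic constant is valid after conditioning on the accuracy of the visit count.

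## 1 Introduction

A search engine has to order the pages that match a query, and PageRank [6] does this by means of the hyperlinks. Suppose there are $n$ pages. Put $Q_{ij}=1/k$ if page $i$ has $k>0$ outgoing links and one of them leads to $j$, and put $Q_{ij}=0$ otherwise. A page without outgoing links is called dangling. Let $P$ be the matrix $Q$ with every zero row replaced by the uniform distribution. For a damping factor $c\in(0,1)$, the PageRank is the probability row vector $\pi$ that solves
$$\pi=c\pi P+\frac{1-c}{n}\mathbf 1^T. \tag{1}$$

Avrachenkov, Litvak, Nemirovsky and Osipova [1] proposed to estimate $\pi_j$ by the share of page $j$ among all visits made by random walks that stop at dangling pages. Their main result, Theorem 1 of [1], says that this ratio has almost the same relative error as its numerator. Later work gives concentration inequalities [3, 8] and a central limit theorem [2] for visit counts with a deterministic normalization. For the theorem on the random normalization, we know of no proof other than the original.

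That proof writes the length of a walk as the minimum of a geometric variable and a hitting time. It conditions on the hitting time and bounds separately the two terms in the law of total variance, leaving one computation to the reader. It then treats the total number of visits as normal and linearizes its reciprocal.

We replace the variance calculation by one inequality for the second factorial moment. This is a discrete form of a classical argument about lifetimes with a bounded hazard rate; see [4], and [7] for sharp bounds in continuous time. We avoid the linearization by using a deterministic lower bound on the total. From [1] we keep the splitting of the error between numerator and denominator, and the use of the central limit theorem to obtain the normal quantile.

The paper proceeds as follows. Section 2 recalls the algorithm. Section 3 states the results and compares them with [1]. Section 4 gives the example that forces the correction of the constant, and Section 5 concludes. Appendix A contains the whole of the short proof. Appendix B treats the effect of conditioning, which the proof in [1] does not address.

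## 2 Monte Carlo algorithm

Consider a walk that stops when it is at a dangling page. At any other page it stops with probability $1-c$, and otherwise follows a uniformly chosen link.

**Algorithm 1** (Algorithm 4 of [1]). *Run $m$ walks from every page, all independent. Return for each page its share of all the visits, including those at time $0$.*

Let $\bar W_{\cdot j}$ be the number of visits to $j$ divided by $m$, and put
$$\bar W=\sum_j\bar W_{\cdot j},\qquad w_{\cdot j}=\mathbb E\bar W_{\cdot j},\qquad w=\mathbb E\bar W .$$
Each row of $P-Q$ is constant, so (1) reads $\pi=c\pi Q+\gamma\mathbf 1^T$ for a scalar $\gamma$. Hence $\pi=\gamma\mathbf 1^T\sum_{t\ge0}(cQ)^t$. The $(i,j)$ entry of $(cQ)^t$ is the probability that a walk from $i$ visits $j$ at time $t$, so $\pi_j=\gamma w_{\cdot j}$. Summing over $j$ gives $\gamma=1/w$. The PageRank and its estimator are therefore
$$\pi_j=\frac{w_{\cdot j}}{w},\qquad \bar\pi_j=\frac{\bar W_{\cdot j}}{\bar W}. \tag{2}$$

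Let $n_0$ be the number of dangling pages. If $n_0=n$ the estimator is exact, so we assume $n_0<n$. The number of walks started at non-dangling pages is
$$N=m(n-n_0).$$

## 3 Convergence Analysis

Write $x_{1-\beta/2}$ for the $(1-\beta/2)$-quantile of the standard normal law.

**Theorem 1.** *Fix $c,\beta\in(0,1)$. There are numbers $z_N\le\beta^{-1/2}$, depending only on $c$, $\beta$ and $N$, with $z_N\to x_{1-\beta/2}$ as $N\to\infty$, such that the following holds for every graph and every $m\ge1$. With probability at least $1-\beta$, simultaneously for all pages $j$ and all $\varepsilon\ge0$, the inequality*
$$|\bar W_{\cdot j}-w_{\cdot j}|\le\varepsilon w_{\cdot j} \tag{3}$$
*implies*
$$|\bar\pi_j-\pi_j|\le\varepsilon_{n,\beta}\,\pi_j, \tag{4}$$
*where*
$$\varepsilon_{n,\beta}=\varepsilon+\frac{C(\beta)(1+\varepsilon)}{\sqrt{nm}},\qquad C(\beta)=z_N\sqrt{\frac{n-n_0}{n}}\;\frac{\sqrt c}{1-c}. \tag{5}$$

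The proof is in Appendix A.

The limit $N\to\infty$ covers both a single iteration on a graph with many non-dangling pages and many iterations on a fixed graph. In [1] the bound on $|\varepsilon-\varepsilon_{n,\beta}|$ is written as a strict inequality. To get that form, keep $\varepsilon_{n,\beta}$ and multiply $C(\beta)$ by $1+1/N$.

The constant stated in [1] is
$$C(\beta)\approx x_{1-\beta/2}\sqrt{\frac{n-n_0}{n}(1+c^3)}\;\frac{c}{1-c}. \tag{6}$$
A square root is lost there between equations (25) and (27): the variance bound of [1] actually gives (6) with $\sqrt c/(1-c)$ as the last factor. For every $c$, formula (5) asymptotically improves that corrected value by the factor $\sqrt{1+c^3}$.

As written, (6) is (5) with $z_N$ replaced by $x_{1-\beta/2}\sqrt{c+c^4}$. Let $c_*\approx0.7245$ be the positive root of $c+c^4=1$. There are three cases.

- For $c>c_*$, Theorem 1 shows that (6) is a valid bound for all large $N$. At $c=0.85$ it lowers the factor depending on $c$ from about $7.20$ to about $6.15$.
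- For $c=c_*$, the two constants agree asymptotically.
- For $c<c_*$, the value (6) is too small in general, as Section 4 shows.

The theorem in [1] is phrased as holding given the event (3). Its proof uses (3) as a hypothesis in a pointwise inequality and then bounds an unconditional probability, which is the meaning adopted in Theorem 1. The wording could also be read as a claim about a conditional probability. That claim needs a further argument, because (3) may be a rare event and is not independent of $\bar W$. It is true as well.

**Theorem 2.** *Fix $c,\beta\in(0,1)$. There are finite numbers $z'_N$, depending only on $c$, $\beta$ and $N$, with $z'_N\to x_{1-\beta/2}$, that have the following property. Use $z'_N$ in place of $z_N$ in (5). Then for every graph and all $m$, $j$, $\varepsilon$ for which (3) has positive probability, the conditional probability of (4) given (3) is at least $1-\beta$.*

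The proof is in Appendix B.

## 4 Example

Take $m=1$ and $n=k^2$ with $k\ge2$. Let $k$ pages form a directed cycle, and let all other pages be isolated. Choose an isolated page $j$ and $\varepsilon=1/n$. Then $\bar W_{\cdot j}=w_{\cdot j}=1$, so (3) is certain and conditioning on it changes nothing.

Put $b=\sqrt c/(1-c)$. The $k$ walks on the cycle have independent geometric lengths with variance $b^2$. As $k\to\infty$, the variable $U=(\bar W-w)/(b\sqrt k)$ therefore converges in law to a standard normal variable $\xi$, and $\bar W/n\to1$ in probability. If we take $C(\beta)=zb\sqrt{k/n}$ with $z>0$ fixed, then (4) becomes
$$\frac{n}{\bar W}\,|U|\le\frac1{b\sqrt k}+\Bigl(1+\frac1n\Bigr)z .$$
The probability of this event tends to $\mathbb P(|\xi|\le z)$, which is less than $1-\beta$ when $z<x_{1-\beta/2}$.

Thus the limit $x_{1-\beta/2}$ in Theorems 1 and 2 cannot be lowered for any $c$, and (6) fails for $c<c_*$. For instance, with $c=1/2$ and $\beta=0.05$, the value (6) gives a limiting confidence level of about $0.86$ instead of $0.95$.

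## 5 Conclusions

The error bound of [1] follows from a two-line variance estimate and the inequality $\bar W\ge n$. Chebyshev's inequality then gives the rate $1/\sqrt{nm}$ for all $n$ and $m$. The central limit theorem is needed only to identify the limit of $z_N$, which is the best possible uniformly over graphs and $\varepsilon$.

## Appendix A: The proof of Theorem 1

Put $g=c/(1-c)$ and $b=\sqrt c/(1-c)$, so that $b^2=g+g^2$.

**Lemma 1.** *The number $K$ of links followed by a walk satisfies $\mathbb P(K\ge t)\le c^t$ for $t=0,1,\dots$, and $\operatorname{Var}K\le b^2$.*

**Proof.** Whatever its past, the walk makes one more step with probability at most $c$. So $\mathbb P(K\ge s+t)\le c^t\,\mathbb P(K\ge s)$ for all integers $s,t\ge0$. The case $s=0$ gives the tail bound and $\mu:=\mathbb EK\le g$. There are $\binom K2$ pairs $s,t\ge1$ with $s+t\le K$, so
$$\mathbb E\binom K2=\sum_{s,t\ge1}\mathbb P(K\ge s+t)\le g\mu,\qquad\text{whence}\qquad \operatorname{Var}K\le\mu+(2g\mu-\mu^2)\le g+g^2.\qquad\square$$

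We use Lyapunov's central limit theorem in the following form. Consider a sequence of sums of independent centered variables. If their variances tend to $\tau^2$, and the sum of the third absolute moments of the terms tends to $0$, then the sums converge in law to $\mathcal N(0,\tau^2)$. For $\tau=0$ this follows from Chebyshev's inequality.

**Proof of Theorem 1.** Let $K_1,\dots,K_N$ be the numbers of links followed by the walks from non-dangling pages, and put
$$U=\frac1{b\sqrt N}\sum_{r=1}^N(K_r-\mathbb EK_r).$$
Since $m\bar W=mn+\sum_rK_r$, we have $\bar W\ge n$ and $\bar W-w=b\sqrt N\,U/m$. Write $R=\bar W_{\cdot j}/w_{\cdot j}$. By (2), whenever (3) holds,
$$\Bigl|\frac{\bar\pi_j}{\pi_j}-1\Bigr|=\Bigl|R-1-R\,\frac{\bar W-w}{\bar W}\Bigr|\le\varepsilon+(1+\varepsilon)\frac{b\sqrt N}{nm}\,|U|. \tag{7}$$
On the event $|U|\le z_N$, which involves neither $j$ nor $\varepsilon$, the right-hand side is at most $\varepsilon_{n,\beta}$.

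We therefore let $z_N$ be the least $z\ge x_{1-\beta/2}$ such that $\mathbb P(|U|>z)\le\beta$ for all graphs and $m$ with $m(n-n_0)=N$. By Lemma 1, $\operatorname{Var}U\le1$. Chebyshev's inequality, applied to $U$ and to a standard normal variable $\xi$, gives $z_N\le\beta^{-1/2}$.

If $z_N$ did not tend to $x_{1-\beta/2}$, there would be a $z>x_{1-\beta/2}$ and a sequence of instances with $N\to\infty$, $\mathbb P(|U|>z)>\beta$ and $\operatorname{Var}U\to\tau^2\le1$. By the tail bound in Lemma 1, the third absolute moments of the terms of $U$ sum to $O(N^{-1/2})$. Lyapunov's theorem then gives $\mathbb P(|U|>z)\to\mathbb P(|\tau\xi|>z)<\beta$, a contradiction. $\square$

## Appendix B: The proof of Theorem 2

We keep the notation of Appendix A. An instance now consists of a graph and values of $m$, $j$, $\varepsilon$ for which (3) has positive probability.

Let $V_r$ count the visits of the $r$-th walk to $j$ at times $t\ge1$. Put $S=\sum_rV_r$, $\lambda=\mathbb ES$ and $\sigma^2=\operatorname{Var}S$. Since $m\bar W_{\cdot j}=m+S$, the event (3) is
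$$A=\{|S-\lambda|\le a\},\qquad a=\varepsilon(m+\lambda).$$
Let $p_r=\mathbb P(V_r\ge1)\le c$, and let $q\le c$ be the probability that a walk from $j$ returns to $j$. The strong Markov property gives
$$\mathbb P(V_r=v)=p_r(1-q)q^{v-1},\qquad v\ge1. \tag{8}$$
Hence each of $\mathbb EV_r$, $\operatorname{Var}V_r$, $\mathbb EV_r^3$ and $\mathbb P(V_r=0)\mathbb P(V_r=1)$ lies between two positive multiples of $p_r$, with factors depending only on $c$. In particular, $\sigma^2$ and $\lambda$ are of the same order.

**Lemma 2.** *For each $M$, the probability $\mathbb P(A)$ is bounded away from zero over all instances with $\lambda\le M$.*

**Proof.** Let $s$ be an integer nearest to $\lambda$. Since $\mathbb P(A)>0$, the event $A$ contains $\{S=s\}$. Suppose that $\mathbb P(S=s)\to0$ along a sequence of instances. The second moments of $S$ are bounded. So along a subsequence $s$ is constant and $S$ converges in law to an integer-valued $S_\infty$ with $\mathbb ES_\infty=\lim\lambda\ge s-\frac12$. Thus $\mathbb P(S_\infty\ge s)>0$.

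By (8), we have $\mathbb P(V_r=1)\le\frac{p_r}{1-c}\mathbb P(V_r=0)$, and $\mathbb P(V_r=v+1)\le\mathbb P(V_r=v)$ for $v\ge1$. Independence now gives, for $k\ge0$,
$$\begin{aligned}\mathbb P(S=k+1)&\le\sum_r\mathbb P(V_r\ge1,\,S=k+1)\\&\le\sum_r\Bigl[\frac{p_r}{1-c}\,\mathbb P(S=k)+\mathbb P(V_r\ge1,\,S=k)\Bigr]\le\Bigl(\frac M{1-c}+k\Bigr)\mathbb P(S=k).\end{aligned}$$
By induction, $\mathbb P(S_\infty=k)=0$ for all $k\ge s$, a contradiction. $\square$

**Proof of Theorem 2.** Let $z'_N$ be the least $z\ge x_{1-\beta/2}$ such that $\mathbb P(|U|>z\mid A)\le\beta$ for all instances with the given $N$. Since $\lambda\le Ng$, it is finite by Lemma 2 and Chebyshev's inequality. By (7), it only remains to prove that $z'_N\to x_{1-\beta/2}$.

If this fails, there is a $z>x_{1-\beta/2}$ and a sequence of instances with $N\to\infty$ and
$$\mathbb P(|U|>z\mid A)>\beta. \tag{9}$$
As in Appendix A, we may assume that $U$ converges in law to a centered normal variable of variance at most $1$. We may also assume that $\lambda$ is bounded or tends to infinity.

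*Case 1: $\lambda$ is bounded.* Put $K'_r=K_r$ if $V_r=0$. Otherwise let $K'_r$ be a fresh independent sample from the law of $K_r$ given $V_r=0$. Then $U'=\sum_r(K'_r-\mathbb EK_r)/(b\sqrt N)$ is independent of $S$, and
$$|U-U'|\le\frac{S}{b\sqrt N}\,\max_r\max(K_r,K'_r).$$
Both $K_r$ and $K'_r$ have tails at most $c^t/(1-c)$, so the maximum is below $N^{1/4}$ with probability tending to $1$. As $\mathbb ES$ is bounded, $U-U'\to0$ in probability. By Lemma 2 this also holds conditionally on $A$. So $U$ given $A$ has the same limit law as $U$, contradicting (9).

*Case 2: $\lambda\to\infty$.* Put $X=(S-\lambda)/\sigma$. The third absolute moments of its terms sum to $O(\lambda/\sigma^3)\to0$. Pass to a subsequence along which $\operatorname{Cov}(X,U)$ converges and $a/\sigma\to\alpha\in[0,\infty]$. Lyapunov's theorem, applied to linear combinations, shows that $(X,U)$ converges in law to $(\xi,\rho\xi+\nu\eta)$, where $\xi,\eta$ are independent standard normal variables and $\rho^2+\nu^2\le1$.

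If $\alpha>0$, then
$$\mathbb P(|U|>z\mid A)\to\mathbb P\bigl(|\rho\xi+\nu\eta|>z\bigm||\xi|\le\alpha\bigr)\le\mathbb P(|\rho\xi+\nu\eta|>z)<\beta,$$
contradicting (9). The first inequality, a case of Šidák's [10], holds because $\mathbb P(|\rho y+\nu\eta|>z)$ is a nondecreasing function of $|y|$.

If $\alpha=0$, we use Bartlett's Fourier method [5]; see [9] for its use with identically distributed terms. From here on, $\pi$ is the usual numerical constant. Fix $u\in\mathbb R$, let $|t|\le\pi\sigma$, and put $\theta=t/\sigma$ and $h=u/(b\sqrt N)$. Let $(\Delta V,\Delta K)$ be the difference of two independent copies of $(V_r,K_r)$. The inequality $2\sin^2(y+y')\ge\sin^2y-2y'^2$ gives
$$\begin{aligned}1-\bigl|\mathbb Ee^{\mathrm i(\theta V_r+hK_r)}\bigr|^2&=2\,\mathbb E\sin^2\frac{\theta\Delta V+h\Delta K}2\\&\ge2\,\mathbb P(V_r=0)\mathbb P(V_r=1)\sin^2\frac\theta2-h^2\operatorname{Var}K_r\\&\ge\kappa\theta^2\operatorname{Var}V_r-\frac{u^2}N,\end{aligned}$$
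where $\kappa>0$ depends only on $c$. Using $1-y\le e^{-y}$ and multiplying over $r$, we get $|\mathbb Ee^{\mathrm i(tX+uU)}|^2\le e^{u^2-\kappa t^2}$. Fourier inversion and dominated convergence now give, uniformly over integers $s$ with $|s-\lambda|\le a=o(\sigma)$,
$$\begin{aligned}2\pi\sigma\,\mathbb E\bigl[e^{\mathrm iuU};S=s\bigr]&=\int_{-\pi\sigma}^{\pi\sigma}e^{-\mathrm it(s-\lambda)/\sigma}\,\mathbb Ee^{\mathrm i(tX+uU)}\,dt\\&\to\int_{\mathbb R}e^{-((t+\rho u)^2+\nu^2u^2)/2}\,dt=\sqrt{2\pi}\,e^{-\nu^2u^2/2}.\end{aligned}$$
Sum over these $s$ and divide by the same sum with $u=0$. This yields $\mathbb E[e^{\mathrm iuU}\mid A]\to e^{-\nu^2u^2/2}$. So $U$ given $A$ converges in law to $\nu\eta$ with $\nu^2\le1$, which again contradicts (9). $\square$
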